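# Latent variables in Markov trees: identifiability of tail dependence under asymptotic independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov tree with latent variables is a natural model for a river network with ungauged junctions. Asenova, Mazo and Segers showed that a tree-structured Hüsler–Reiss tail is identifiable exactly when every latent node has degree at least three. Their model is parametric, excludes asymptotic independence, and prescribes the tails of variables that are never observed. We prove a criterion without these three restrictions, for the function that gives the exponential decay rates of joint exceedance probabilities. Suppose that adjacent variables are positively dependent, and that the observable variables have such a decay function, with residual tail dependence in every pair. If all latent nodes have degree at least three, then the whole vector has a decay function, and the observable one determines it. The degree condition is necessary. The reconstruction is Lipschitz continuous, so that rates of estimation carry over from observable to latent variables. Unless some edge is perfectly dependent on this scale, the tree is identifiable too. In contrast, we construct a totally positive Markov tree whose observable part is in a Hüsler–Reiss domain of attraction while the whole vector is in no max-domain of attraction.

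***Keywords—*** multivariate extremes; asymptotic independence; angular dependence function; Markov tree; latent variables; identifiability; total positivity

## 1 Introduction

Flood risk on a river network depends on the joint tail of the water levels at many locations. Graphical models describe this tail through the dependence between neighbouring locations (Engelke and Hitz, 2020; Segers, 2020). Junctions often have no gauge, and the question is what the gauges reveal about the extremes there.

Asenova, Mazo and Segers (2021) answered this question for vectors in the max-domain of attraction of a tree-structured Hüsler–Reiss distribution. The edge parameters are identifiable if and only if each latent node has degree at least three. They attributed the criterion to the form of the Hüsler–Reiss parameter matrix, and asked about other families and about unknown structures. Criteria have since been found for Hüsler–Reiss block graphs and for certain max-linear models (Asenova and Segers, 2023, 2024). Hidden variables are also studied by Krali, Davison and Klüppelberg (2023) in max-linear models and by Engelke and Taeb (2024) in Hüsler–Reiss models. Engelke and Volgushev (2022) recover fully observed extremal trees non-parametrically.

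All this work rests on multivariate regular variation, which causes two difficulties. First, regular variation does not distinguish asymptotically independent variables from independent ones, although their joint exceedance probabilities can differ by orders of magnitude. Graphical models that allow asymptotic independence are developed by Papastathopoulos and Wadsworth (2026) and applied to floods by Grolmusova, Wadsworth and Thorarinsdottir (2026), but we know of no identifiability theory for latent variables in that setting. Second, the identifiability criteria assume a tail limit for the whole vector, including the coordinates on which there are no data.

Our key object is the function $\kappa$ of Wadsworth and Tawn (2013). For a vector $X$ with standard exponential margins, it is defined by
$$\mathbb P(X>tx)=\exp\{-t\kappa(x)+o(t)\},\qquad t\to\infty .$$
It contains all the residual tail dependence coefficients $\eta$ of Ledford and Tawn (1996). We consider Markov trees with positively dependent edges. Totally positive densities, extreme-value copulas and inverted extreme-value copulas are allowed, in any combination. No tail limit is assumed for pairs involving a latent variable.

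The main result is Theorem 3.1. If the observable variables have a function $\kappa$, with $\eta>1/2$ for every pair, and if all latent nodes have degree at least three, then the limit $\kappa$ *exists* for the whole vector and is *determined* by the observable one. The inverse map is Lipschitz, with a constant per edge that depends only on the strength of the observable dependence (Theorem 3.2). The tree need not be known (Theorem 3.3). As a consequence, tail dependence at latent nodes can be estimated non-parametrically at the rate available for the observable nodes.

When all variables are asymptotically dependent, $\kappa(x)=\max_v x_v$. Our results therefore do not recover the Hüsler–Reiss parameters, which describe a finer scale. Theorem 5.1 shows that the existence statement is false on that scale. It also shows that our assumptions do not identify the full copula. The main result is thus not a consequence of identification theorems for entire distributions, such as those of Kotlarski (1967) and Hu and Schennach (2008).

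The proof uses convex duality to turn a latent node into an additive equation. Uniqueness of additive representations goes back to Debreu (1960), and our quantitative version uses the doubling argument of Hyers (1941). The central step, Lemma 3.5, shows that scale invariance passes from the leaves of a star to its centre. It relies on the monotonicity of minimizers of submodular functions (Topkis, 1978).

Section 2 describes the model and Section 3 contains the identifiability results. Section 4 treats estimation, Section 5 gives the counterexamples, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 The model – definition and properties

### 2.1 Preliminaries

**Multivariate extremes.** Let $V=\{1,\dots,d\}$ with $d\ge2$, and let $X=(X_v,v\in V)$ have standard exponential margins. Write $\mathbb R_+=[0,\infty)$. Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are componentwise, and *homogeneous* means positively homogeneous of order one. For $W\subseteq V$, put
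$$L_{W,t}(x)=-t^{-1}\ln \mathbb P(X_W>tx),\qquad x\in\mathbb R_+^W .$$
If $L_{W,t}$ has a finite pointwise limit $\kappa_W$ as $t\to\infty$, we call $\kappa_W$ the *decay function* of $X_W$. It is homogeneous, and its restriction to the unit simplex is the angular dependence function. The residual tail dependence coefficient of a pair is $\eta_{uv}=1/\kappa_{uv}(1,1)$. It equals $1/2$ under independence and $1$ under asymptotic dependence.

For any function $\kappa$ on $\mathbb R_+^V$, the margin $\kappa_W$ is obtained by setting the coordinates outside $W$ to zero. We write $\|\cdot\|$ for the supremum norm on the unit cube, and put
$$K_W=\{p\in\mathbb R_+^W:\ p\cdot x\le\kappa_W(x)\text{ for all }x\in\mathbb R_+^W\}.$$

**Trees.** Let $\mathcal T=(V,E)$ be an undirected tree. The *branches* at a node $v$ are the components that remain when $v$ is deleted. The *median* of three nodes is the node common to the three paths between them. The set of edges directed away from a root $r$ is denoted by $E_r$.

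**Edge functions.** A function $f$ is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. An *edge function* is a non-decreasing submodular function $f$ on $\mathbb R_+^2$ with $f(x,0)=f(0,x)=x$. It is 1-Lipschitz in each argument and satisfies $z\vee x\le f(z,x)\le z+x$. It need not be homogeneous. Define
$$f^*(z,p)=\sup_{x\ge0}\{px+z-f(z,x)\},\qquad z\ge0,\ p\in[0,1]. \tag{1}$$
Since $f(z,x)\ge px+(1-p)z$, we have $0\le f^*(z,p)\le pz$. The function $f^*$ is Lipschitz in $z$. It is convex and lower semicontinuous in $p$, hence continuous on $[0,1]$. For $p\in(0,1)$, the maximizers in (1) form a non-empty compact subset of $[0,z/(1-p)]$. By Danskin's theorem, the smallest and largest maximizers are the left and right derivatives of $f^*(z,\cdot)$ at $p$.

A *transfer function* is a continuous convex function $\psi$ on $[0,1]$ with $0\le\psi(p)\le p$. It is non-decreasing, and it is $\delta^{-1}$-Lipschitz on $[0,1-\delta]$.

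**Lemma 2.1.** *An edge function $f$ is homogeneous if and only if $f^*(z,p)=z\psi(p)$ for a transfer function $\psi$. In that case,*
$$f(z,x)=\max_{p\in[0,1]}\{(1-\psi(p))z+px\}. \tag{2}$$

The proof is in Appendix A.1. By (2), homogeneous edge functions are convex, so they are bivariate stable tail dependence functions. Conversely, every such function is a mixture of functions $az\vee bx$ and is therefore an edge function.

### 2.2 Model definition

Let $\xi=(\xi_v,v\in V)$ have continuous margins $F_v$, and put $X_v=-\ln\{1-F_v(\xi_v)\}$. We call $X$ a *positive Markov tree* if the following conditions hold.

- **(M1)** $X$ satisfies the global Markov property with respect to $\mathcal T$.
- **(M2)** For every ordered pair $(v,w)$ of adjacent nodes, the law of $X_w$ given $X_v=z$ is stochastically non-decreasing in $z$.
- **(M3)** For every $e\in E$ and all $x,y\in\mathbb R_+^2$,
$$\limsup_{t\to\infty}\{L_{e,t}(x\vee y)+L_{e,t}(x\wedge y)-L_{e,t}(x)-L_{e,t}(y)\}\le0 .$$

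Condition (M3) says that the survival function of an edge is totally positive of order two (TP$_2$) up to subexponential factors. It does not require $L_{e,t}$ to converge.

A TP$_2$ density implies both (M2) and (M3) (Joe, 1997, Theorem 2.3). This covers Gaussian copulas with positive correlation. Bivariate extreme-value copulas satisfy (M2) (Garralda Guillem, 2000), and hence so do their survival copulas. Both also satisfy (M3). For the former, $L_{e,t}(z,x)$ tends to $z\vee x$ or to $z+x$. For the latter, $L_{e,t}$ is a stable tail dependence function. In particular, the Markov tree with Hüsler–Reiss edges of Asenova et al. (2021) is positive.

Some such assumption is unavoidable. Replacing a latent $X_v$ by $-\ln(1-e^{-X_v})$ exchanges its two tails, but preserves (M1) and the observable law.

### 2.3 Tails of positive Markov trees

Take edge functions $f_e$, $e\in E$, with the convention $f_{vw}(z,x)=f_{wv}(x,z)$. Put
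$$g(y)=y_r+\sum_{(v,w)\in E_r}\{f_{vw}(y_v,y_w)-y_v\},\qquad \kappa(x)=\min_{y\ge x}g(y). \tag{3}$$
Since $g(y)=\sum_e f_e(y_e)-\sum_v(\deg v-1)y_v$, the choice of the root $r$ is immaterial. In particular $g(y)\ge\max_v y_v$, so the minimum is attained. We call $\kappa$ a *tree function*. For homogeneous $f_e$, the function $g$ has the form of the tree gauge functions of Papastathopoulos and Wadsworth (2026), and the minimization is that of Nolde and Wadsworth (2022).

**Proposition 2.2.** *Let $X$ be a positive Markov tree. Every sequence $t_n\to\infty$ has a subsequence along which $L_{V,t_n}$ converges locally uniformly to a tree function.*

The proof is in Appendix A.2. A limit along a subsequence need not be homogeneous.

**Lemma 2.3.** *A tree function $\kappa$ is non-decreasing and submodular. Its bivariate margins are edge functions, and $\kappa_e=f_e$ for $e\in E$. If $W_1,\dots,W_m$ lie in different branches at $v$, then*
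$$\kappa_{W_1\cup\dots\cup W_m}(x)=\min_{z\ge0}\Big[z+\sum_{j=1}^m\{\kappa_{v\cup W_j}(z,x_{W_j})-z\}\Big]. \tag{4}$$
*The margin that also includes $v$ is given by the same formula, with the minimum taken over $z\ge x_v$.*

*Proof.* Monotonicity is clear. If $y,y'$ are minimizers for $x,x'$, then $y\vee y'$ and $y\wedge y'$ are admissible for $x\vee x'$ and $x\wedge x'$. Hence $\kappa$ inherits submodularity from $g$.

Take $r=v$. Each summand in (3) is non-negative and vanishes when its second argument is zero. For a branch $B$, add the summands of the edges that point to nodes of $B$, set $y_v=z$, and minimize over $y_B\ge x_B$. Call the result $a_B(z,x_B)$. Then
$$\kappa(x)=\min_{z\ge x_v}\Big\{z+\sum_B a_B(z,x_B)\Big\}.$$
We have $a_B(z,0)=0$, and $z+a_B(z,x_B)$ is non-decreasing in $z$. Therefore $\kappa_v(z)=z$ and $\kappa_{v\cup B}=z+a_B$, which gives (4). For a neighbour $w$ of $v$, setting the other coordinates in its branch to zero gives $\kappa_{vw}=f_{vw}$. ∎

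When $\kappa_{vu}$ is homogeneous, let $\psi_{vu}=\kappa_{vu}^*(1,\cdot)$ be its transfer function. Let $\psi_{vv}$ be the identity. Substituting (4) and interchanging suprema gives three identities, valid whenever the transfer functions in them are defined. If $w$ lies on the path from $v$ to $u$, then
$$\psi_{vu}=\psi_{vw}\circ\psi_{wu}. \tag{5}$$
If $a,b,c$ are distinct nodes with median $m$, then
$$K_{abc}=\{p\in[0,1]^3:\ \psi_{ma}(p_a)+\psi_{mb}(p_b)+\psi_{mc}(p_c)\le1\}. \tag{6}$$
If $a$, $b$ and $W$ lie in three different branches at $v$, and $q=\psi_{va}(p_a)+\psi_{vb}(p_b)$, then
$$\sup_{x_a,x_b\ge0}\{p_ax_a+p_bx_b-\kappa_{\{a,b\}\cup W}(x_a,x_b,x_W)\}=\sup_{z\ge0}\{qz-\kappa_{v\cup W}(z,x_W)\}. \tag{7}$$
Identity (7) lets the two nodes $a$ and $b$ stand in for $v$.

## 3 Latent variables and identifiability

Let the non-empty set $U\subseteq V$ index the observable variables. The other nodes are latent. Our only convergence assumption concerns $X_U$.

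- **(A)** $X_U$ has a decay function $\kappa_U$, and $\eta_{ab}>1/2$ for all distinct $a,b\in U$.

**Example.** A Gaussian edge with correlation $\rho\in(0,1)$ has $\eta=(1+\rho)/2$ and $\psi(p)=\rho^2p/\{1-(1-\rho^2)p\}$. On a chain $a$–$v$–$b$ with $v$ latent, only the composition $\psi_{av}\circ\psi_{vb}$ is observable, and for Gaussian edges it depends only on $\rho_{av}\rho_{vb}$. If $v$ has a third observable neighbour, then (6) shows that we observe a level surface of the sum of three transfer functions. We will see that this surface determines each of them.

**Theorem 3.1.** *The following statements are equivalent.*

1. *Every latent node has degree at least three.*
2. *Every positive Markov tree $X$ on $\mathcal T$ that satisfies (A) has a decay function $\kappa$, and any two of them with the same $\kappa_U$ have the same $\kappa$.*

*In that case, $\kappa$ is a homogeneous tree function.*

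Under the degree condition all leaves are observable, so every branch contains an observable node. For each latent node, fix three observable nodes in different branches and call them its *witnesses*. Under (A), there is $\delta\in(0,1/2]$ such that
$$\kappa_{ab}(1,1)\le2-2\delta\quad\text{whenever $a\ne b$ are witnesses of the same node.} \tag{8}$$

**Theorem 3.2.** *Suppose that every latent node has degree at least three. Let $\kappa$ and $\tilde\kappa$ be homogeneous tree functions on $\mathcal T$, with $\kappa$ satisfying (8), and put $\varepsilon=\|\kappa_U-\tilde\kappa_U\|$. Then*
$$\max_{e\in E}\|\kappa_e-\tilde\kappa_e\|\le\frac{1400\,\varepsilon}{\delta^2},\qquad \sup_{x\ne0}\Big|\ln\frac{\tilde\kappa(x)}{\kappa(x)}\Big|\le\frac{1400\,(d-1)\,\varepsilon}{\delta^2}.$$

**Theorem 3.3.** *Let $\kappa$ and $\tilde\kappa$ be homogeneous tree functions on two trees whose node sets contain $U$. Suppose that, in both trees, every node outside $U$ has degree at least three and every edge has $\eta_e<1$. If $\kappa_U=\tilde\kappa_U$ and $\eta_{ab}>1/2$ for all distinct $a,b\in U$, then there is an isomorphism between the trees that fixes $U$ pointwise and carries $\kappa$ to $\tilde\kappa$.*

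An edge with $\eta_e=1$ has the identity as its transfer function, so its endpoints cannot be distinguished on this scale.

### 3.1 A single latent node

The first lemma recovers three transfer functions from the set in (6).

**Lemma 3.4.** *Let $\psi_i$ and $\tilde\psi_i$, $i=1,2,3$, be transfer functions. Put $\Psi(p)=\sum_i\psi_i(p_i)$ and $K=\{p\in[0,1]^3:\Psi(p)\le1\}$, and define $\tilde\Psi$ and $\tilde K$ likewise. Suppose that, for some $\varepsilon\in[0,1)$ and $\delta\in(0,1/2]$,*
$$(1-\varepsilon)K\subseteq\tilde K,\qquad(1-\varepsilon)\tilde K\subseteq K,\qquad\psi_i(1-\delta)+\psi_j(1-\delta)\ge1\quad(i\ne j).$$
*Then $|\psi_i-\tilde\psi_i|\le336\,\varepsilon/\delta^2$ on $[0,1-\delta]$.*

*Proof.* We may assume $\varepsilon\le\delta/2$, since the bound is trivial otherwise. Let $p\in[0,1-\delta]^3$ satisfy $\Psi(p)=1$. The first inclusion gives $\tilde\Psi((1-\varepsilon)p)\le1$. By convexity, $cp\notin K$ for $c>1$, so the second inclusion gives $\tilde\Psi(p/(1-\varepsilon))\ge1$. Both points lie in $[0,1-\delta/2]^3$ and differ from $p$ by at most $\varepsilon$ in each coordinate. With $h_i=\tilde\psi_i-\psi_i$ and $\gamma=6\varepsilon/\delta$, we obtain
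$$\Big|\sum_ih_i(p_i)\Big|\le\gamma\qquad\text{if }p\in[0,1-\delta]^3\text{ and }\Psi(p)=1. \tag{9}$$

Let $m_i=\psi_i(1-\delta)$, labelled so that $m_1$ is the smallest. Put $\mu=\min(m_1,1/2)$ and $b=1-\mu$. Then $\mu\ge\delta$ and $m_2,m_3\ge b$. For $s\in[0,m_i]$, let $\varphi_i(s)=h_i(p)$, where $p$ is the smallest solution of $\psi_i(p)=s$. The functions $\varphi_i$ are bounded and vanish at zero. By (9), the quantity
$$T(x,t)=\varphi_1(\mu-t)+\varphi_2(x+t)+\varphi_3(b-x),\qquad 0\le t\le\mu,\quad0\le x\le b-t,$$
is at most $\gamma$ in absolute value. The combinations $T(x,t)-T(x,0)-T(0,t)+T(0,0)$ and $T(0,\mu)-T(0,0)+T(b,0)$ give
$$|\varphi_2(x+t)-\varphi_2(x)-\varphi_2(t)|\le4\gamma,\qquad|\varphi_2(\mu)+\varphi_2(b)|\le3\gamma. \tag{10}$$

Write $\varphi_2(x)=cx+\zeta(x)$, with $c$ chosen so that $\zeta(\mu)=0$, and let $S=\sup_{[0,\mu]}|\zeta|$. For $t\le\mu/2$, taking $x=t$ in (10) gives $|\zeta(t)|\le S/2+2\gamma$. For $t>\mu/2$, taking $x=\mu-t$ then gives $|\zeta(t)|\le S/2+6\gamma$. Hence $S\le12\gamma$. Proceeding in steps of length $\mu$, we get $|\zeta|\le12\gamma+4\gamma b/\mu\le8\gamma/\mu$ on $[0,b]$.

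The second inequality in (10) reads $|c+\zeta(b)|\le3\gamma$, so $|c|\le10\gamma/\mu$. Thus $|\varphi_2|\le18\gamma/\mu$ on $[0,b]$. By symmetry, the same holds for $\varphi_3$.

Given $p_1\le1-\delta$, apply (9) with the smallest $p_2,p_3$ satisfying $\psi_2(p_2)=\psi_3(p_3)=\{1-\psi_1(p_1)\}/2$. This gives $|h_1(p_1)|\le37\gamma/\mu$. Given $p_2\le1-\delta$, divide $1-\psi_2(p_2)$ between the first and third terms in the proportions $\mu$ and $b$. This gives $|h_2(p_2)|\le56\gamma/\mu$, and likewise for $h_3$. Finally, $56\gamma/\mu\le336\,\varepsilon/\delta^2$. ∎

For $K=K_{abc}$, the last hypothesis of the lemma follows from the bounds in (8). Indeed, $\kappa_{ab}(1,1)\le2-2\delta$ excludes $(s,s,0)$ from $K$ for every $s>1-\delta$, and we may let $s$ decrease to $1-\delta$.

The second lemma is what allows us to assume nothing about the existence of latent tail limits.

**Lemma 3.5.** *Let $f_1,f_2,f_3$ be edge functions, and put*
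$$F(x)=\min_{z\ge0}\Big[z+\sum_{i=1}^3\{f_i(z,x_i)-z\}\Big],\qquad x\in\mathbb R_+^3 .$$
*If $F$ is homogeneous, and $F(1,1,0)$, $F(1,0,1)$ and $F(0,1,1)$ are all smaller than $2$, then each $f_i$ is homogeneous.*

*Proof.* The function $F$ is Lipschitz, with $\max_ix_i\le F(x)\le\sum_ix_i$. Let
$$K=\{p\in\mathbb R_+^3:\ p\cdot x\le F(x)\text{ for all }x\in\mathbb R_+^3\},\qquad\Sigma=\partial K\cap(0,1)^3 .$$
The set $K$ is compact, convex and closed downwards in $\mathbb R_+^3$. It lies between the unit simplex and the unit cube, and none of its points has two coordinates equal to one. Put $B(z,p)=\sum_if_i^*(z,p_i)$. We will show that $B(z,p)=z$ for all $z\ge0$ and $p\in\Sigma$.

*Step 1: $\Sigma$ is connected and projects onto $(0,1)$ in each coordinate.* Fix $s\in(0,1)$. The plane $p_1=s$ meets the interior of $K$. Its intersection with $\partial K$ and the open orthant is an arc along which $p_2$ is non-decreasing and $p_3$ is non-increasing. The part of this arc where $p_2,p_3<1$ is therefore connected. It contains the point $(s,r(s),r(s))$, where $r(s)=\max\{r:(s,r,r)\in K\}\in(0,1)$. The function $r$ is concave, hence continuous, so these points connect the slices. The claim about the other two projections follows by symmetry.

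*Step 2: $B(z,\cdot)$ is constant on $\Sigma$.* Call $p\in\Sigma$ *smooth* if $K$ has only one supporting plane at $p$. Locally, $\Sigma$ is the graph of a convex function, so almost every point of $\Sigma$ is smooth.

Fix a smooth point $p$. The cone $\{x\in\mathbb R_+^3:F(x)=p\cdot x\}$ contains a non-zero vector, since otherwise homogeneity and compactness would put $p$ in the interior of $K$. Each such vector is an outer normal to $K$ at $p$. The cone is therefore a single ray $\{r\nu:r\ge0\}$. Since all $p_i<1$, this ray is not a coordinate axis. Consequently, *a non-empty product set contained in the ray is a single point*.

Let $M(z)\subset\mathbb R_+^3$ be the product of the three sets of maximizers defining $f_i^*(z,p_i)$. For $r\ge0$, let $z_r$ attain the minimum in $F(r\nu)$. For every $x$,
$$z_r+\sum_i\{f_i(z_r,x_i)-z_r\}\ \ge\ F(x)\ \ge\ p\cdot x,$$
with equality throughout at $x=r\nu$. Hence $M(z_r)$ contains $r\nu$ and is contained in the ray. It follows that
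$$M(z_r)=\{r\nu\},\qquad B(z_r,p)=z_r. \tag{11}$$

Submodularity implies that if $z\le z'$, $x\in M(z)$ and $x'\in M(z')$, then $x\wedge x'\in M(z)$ and $x\vee x'\in M(z')$. Now take an arbitrary $z\ge0$ and $x\in M(z)$. By (11), $z\le z_r$ implies $x\le r\nu$, and $z\ge z_r$ implies $x\ge r\nu$. So $x$ is comparable with every point of the ray. Let $r_0$ be the largest $r$ with $r\nu\le x$. Then $x\le r\nu$ for all $r>r_0$, and hence $x=r_0\nu$.

Thus $M(z)$ is contained in the ray for every $z$. It is a single point $\rho(z)\nu$, where $\rho$ is non-decreasing and $\rho(z_r)=r$. Therefore $B(z,\cdot)$ is differentiable at $p$, with gradient
$$\nabla_pB(z,p)=\rho(z)\nu, \tag{12}$$
which is normal to $\Sigma$. In a local graph parametrization of $\Sigma$, the function $B(z,\cdot)$ is Lipschitz and has derivative zero almost everywhere. By Step 1, it equals a constant $b(z)$ on $\Sigma$.

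*Step 3: $b(z)=z$ for all $z$.* The set $Z=\{z\ge0:b(z)=z\}$ is closed and contains $0$. By (11), it contains every $z_r$, for every smooth $p$. It is unbounded, because $z_r\ge(1-p_i)r\nu_i$.

Suppose that $Z\ne\mathbb R_+$. Then there are $z_-<z_+$ in $Z$ with no point of $Z$ between them. For every smooth $p$ we must have $\rho(z_-)=\rho(z_+)$, since an intermediate value $r$ would give $z_-<z_r<z_+$. By (12) and Step 1, the convex functions $f_i^*(z_-,\cdot)$ and $f_i^*(z_+,\cdot)$ have equal derivatives on a dense subset of $(0,1)$. Both are continuous and vanish at zero, so they coincide. This gives $z_-=b(z_-)=b(z_+)=z_+$, a contradiction.

*Step 4: conclusion.* For $z>0$, consider the transfer functions $\psi_i^z=f_i^*(z,\cdot)/z$ and the set $K^z=\{p\in[0,1]^3:B(z,p)\le z\}$. The definition of $F$ gives $K\subseteq K^z$.

Suppose that the inclusion is strict. Since $K$ is closed and $K^z$ is a convex body, there is $p\in(K^z\setminus K)\cap(0,1)^3$. Then $sp\in\Sigma$ for some $s\in(0,1)$, and convexity gives $z=B(z,sp)\le sB(z,p)<z$. Hence $K^z=K$ for every $z>0$.

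Lemma 3.4, with $\varepsilon=0$ and $\delta$ arbitrarily small, now gives $\psi_i^z=\psi_i^1$. Thus $f_i^*(z,p)=z\psi_i^1(p)$, and Lemma 2.1 applies. ∎

### 3.2 General trees

For an edge $\{v,w\}$, define a set $P_v\subseteq U$ as follows. If $v$ is observable, let $P_v=\{v\}$. Otherwise, let $P_v$ consist of two witnesses of $v$ outside the branch containing $w$. Define $P_w$ symmetrically.

*Proof of Theorem 3.2.* We first prove the bound for the edges, which is trivial if $\varepsilon\ge1$. Both functions dominate $\max_vx_v$, so $\tilde\kappa_U\ge(1-\varepsilon)\kappa_U$ and $\kappa_U\ge(1-\varepsilon)\tilde\kappa_U$. Hence $(1-\varepsilon)K_W\subseteq\tilde K_W$ and $(1-\varepsilon)\tilde K_W\subseteq K_W$ for every $W\subseteq U$. By (6) and Lemma 3.4, every witness $u$ of a latent node $v$ satisfies
$$|\psi_{vu}-\tilde\psi_{vu}|\le\beta:=336\,\varepsilon/\delta^2\quad\text{on }[0,1-\delta].$$

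Fix an edge $\{v,w\}$ and put $P=P_v\cup P_w$. For $p\in[0,1]^P$, let
$$Q(p)=\Big(\sum_{u\in P_v}\psi_{vu}(p_u),\ \sum_{u\in P_w}\psi_{wu}(p_u)\Big).$$
Applying (7) at each latent endpoint shows that $p\in K_P$ if and only if $Q(p)\in K_{vw}$. The same holds with tildes.

Call $p$ admissible if $p_u\le1-\delta$ for all coordinates attached to a latent endpoint. By (8), every point of $[0,1]^2$ equals $Q(p)$ for some admissible $p$. For admissible $p$ we have, componentwise,
$$|\tilde Q(p)-Q(p)|\le2\beta,\qquad Q((1-\varepsilon)p)\ge Q(p)-2\varepsilon/\delta .$$
Put $\beta'=2\beta+2\varepsilon/\delta$, so that $\beta'\le700\,\varepsilon/\delta^2$.

If $q\in K_{vw}$, choose an admissible $p$ with $Q(p)=q$. Then $\tilde Q((1-\varepsilon)p)$ belongs to $\tilde K_{vw}$ and dominates $q-\beta'$.

If $q\in\tilde K_{vw}$, choose an admissible $p$ with $Q(p)=(q-2\beta)\vee0$, taking $p$ to be zero on a side where this target is zero. Then $\tilde Q(p)\le q$, so $p\in\tilde K_P$. Hence $Q((1-\varepsilon)p)$ belongs to $K_{vw}$ and dominates $q-\beta'$.

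By (2), $\kappa_{vw}$ and $\tilde\kappa_{vw}$ are the support functions of $K_{vw}$ and $\tilde K_{vw}$ on $\mathbb R_+^2$. Therefore $\|\kappa_{vw}-\tilde\kappa_{vw}\|\le2\beta'$, which is the first bound.

For the second bound, let $\Delta=\max_e\|\kappa_e-\tilde\kappa_e\|$, and let $y$ attain the minimum in (3) for $\kappa(x)$. Since $\max_vy_v\le\kappa(x)$,
$$\tilde\kappa(x)\le\tilde g(y)\le\{1+(d-1)\Delta\}\,\kappa(x).$$
The same holds with $\kappa$ and $\tilde\kappa$ exchanged. ∎

*Proof of Theorem 3.1. Necessity.* Take a Gaussian Markov tree with edge correlations in $(0,1)$. After marginal standardization, it is positive and satisfies (A), and its correlations are products along paths. If a latent node has degree one, change the correlation on its edge. If it has degree two, change its two edge correlations while preserving their product. In both cases the law of $X_U$ stays the same, while some $\eta_e=(1+\rho_e)/2$ changes.

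*Sufficiency.* Let $\kappa$ be any subsequential limit given by Proposition 2.2. Its margin on $U$ is the decay function in (A), which is homogeneous. For a latent node $v$, formula (4) represents the margin of its three witnesses in the form required by Lemma 3.5. Hence $\kappa_{vu}$ is homogeneous for each witness $u$.

Next, let $a,b$ be two witnesses of $v$, and let $W$ be a non-empty set in a third branch at $v$. We claim that if $\kappa_{\{a,b\}\cup W}$ is homogeneous, then so is $\kappa_{v\cup W}$.

Fix $x_W$ with $\kappa_W(x_W)=1$. As $\kappa_W$ is homogeneous,
$$f(s,z)=\kappa_{v\cup W}(z,sx_W)$$
is an edge function. By (6) and (8), every $q\in[0,1]$ can be written as $\psi_{va}(p_a)+\psi_{vb}(p_b)$. The left-hand side of (7) is homogeneous in $x_W$, so $f^*(s,q)=sf^*(1,q)$. By Lemma 2.1, $f$ is homogeneous. Every non-zero vector in $\mathbb R_+^W$ is a multiple of such an $x_W$, and the claim follows.

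Now take an edge $\{v,w\}$. The margin on $P_v\cup P_w\subseteq U$ is homogeneous. Apply the claim at $v$ with $W=P_w$ if $v$ is latent, and then at $w$ with $W=\{v\}$ if $w$ is latent. This shows that $\kappa_{vw}$ is homogeneous.

Thus every subsequential limit is a homogeneous tree function with margin $\kappa_U$. By Theorem 3.2 with $\varepsilon=0$, there is only one such function. Hence $L_{V,t}$ converges to it as $t\to\infty$. ∎

The next proof reduces the problem to the classical recovery of a tree from nested sets of observable nodes (Buneman, 1971).

*Proof of Theorem 3.3.* Root the tree at some $a\in U$, and put $H(v)=\int_0^1\psi_{va}(p)\,dp$. We first show that $H$ decreases strictly from parent to child.

Let $w$ be a child of $v$, and let $b$ be an observable node at or below $w$. Since $\eta_{ab}>1/2$, formula (2) shows that $\psi_{ba}$ is not identically zero. By (5), $\psi_{va}\ge\psi_{ba}$, so $\psi_{va}$ takes values in $(0,1)$ on an interval. Moreover, $\psi_{wv}(s)<s$ on $(0,1)$. Otherwise, convexity would make $\psi_{wv}$ the identity, giving $\eta_{vw}=1$. Thus $\psi_{wa}=\psi_{wv}\circ\psi_{va}$ yields $H(w)<H(v)$.

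For $b,c\in U$, let $m(b,c)$ be their last common ancestor, which is the median of $a,b,c$. The number $H(m(b,c))$ is determined by $\kappa_U$, without knowledge of the tree. For distinct $a,b,c$, this follows from (6) and Lemma 3.4 with $\varepsilon=0$. In the other cases the median is one of these nodes, and is known.

Let $U_v$ be the set of observable nodes at or below $v$. By strict monotonicity of $H$, the sets $U_v$ are exactly the non-empty sets of the form $\{c\in U:H(m(b,c))\le s\}$, with $b\in U$ and $s\in\mathbb R$. So $\kappa_U$ determines this family of sets.

Every node is observable or has at least two children, so the sets $U_v$ are distinct. Ordered by inclusion, they form the rooted tree, with $b\in U$ corresponding to the smallest set that contains it. The two trees are therefore isomorphic, and Theorem 3.2 gives $\kappa=\tilde\kappa$. ∎

## 4 Estimation

Assume (M1)–(M3), (A) and the degree condition. Let $\hat L_n$ be any estimator of $\kappa_U$ on $[0,1]^U$. The homogeneous tree functions on $\mathcal T$ form a compact class, parametrized by one stable tail dependence function per edge. Let $\hat\kappa$ be a member of this class that minimizes $\|\hat\kappa_U-\hat L_n\|$.

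One choice of $\hat L_n$, in the spirit of de Valk (2016), uses only ranks. Given $n$ independent copies of $\xi_U$, let $R_{u,i}$ be the rank of the $i$th observation at node $u$, and put $\hat X_{u,i}=-\ln\{1-R_{u,i}/(n+1)\}$. Define
$$\hat L_n(x)=-\frac1{t_n}\ln\frac{1\vee\#\{i:\hat X_{U,i}>t_nx\}}{n},\qquad t_n\to\infty,\quad t_n\le\frac{\ln n}{|U|+1}. \tag{13}$$

**Corollary 4.1.** *For every estimator $\hat L_n$,*
$$\max_{e\in E}\|\hat\kappa_e-\kappa_e\|\le2800\,\delta^{-2}\,\|\hat L_n-\kappa_U\|,$$
*and $\sup_{x\ne0}|\ln\{\hat\kappa(x)/\kappa(x)\}|$ is at most $d-1$ times the right-hand side. For the estimator (13), the right-hand side tends to zero in probability.*

*Proof.* Since $\kappa$ belongs to the class, $\|\hat\kappa_U-\kappa_U\|\le2\|\hat L_n-\kappa_U\|$. Theorem 3.2 gives both bounds.

For (13), fix $x\in[0,1]^U$. Zero coordinates impose no constraint and can be dropped. Put $s=t_nx_u$. The number of indices $i$ with $\hat X_{u,i}>s$ is $ne^{-s}+O(1)$, while the number with $X_{u,i}>s\pm1$ is $ne^{-s\mp1}\{1+o_{\mathbb P}(1)\}$. With probability tending to one, the count in (13) therefore lies between the two counts $\#\{i:X_{U,i}>t_nx\pm1\}$.

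These are binomial, with means $n\exp\{-t_n\kappa_U(x)+o(t_n)\}$. The means diverge because $\kappa_U(x)\le|U|$. Chebyshev's inequality gives $\hat L_n(x)\to\kappa_U(x)$ in probability. The convergence is uniform because $\hat L_n$ is monotone and $\kappa_U$ is continuous. ∎

Any uniform rate for estimating $\kappa_U$ is thus also a rate for the latent edges, and a confidence band for $\kappa_U$ yields one for $\kappa$. The two bounds use only that $\kappa$ is a homogeneous tree function satisfying (8). They remain valid for distributions that have such a decay function without being Markov.

## 5 Latent variables and max-domains of attraction

One might expect max-domains of attraction to pass from observable to latent variables in the same way. They do not, even for a Hüsler–Reiss limit.

**Theorem 5.1.** *Let $\mathcal T$ be the star with latent centre $0$ and observable leaves $U=\{1,2,3\}$.*

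*(a) For every $\theta>0$, there is a Markov tree $X$ with positive TP$_2$ edge densities such that $X_U$ is in the max-domain of attraction of the observable margin of the Hüsler–Reiss tree with all edge parameters equal to $\theta$, while $(X_0,X_1)$ is in no max-domain of attraction.*

*(b) There are two Markov trees with positive TP$_2$ edge densities, one of them Gaussian, that have the same observable law and different copulas.*

The construction rests on the following lemma, proved in Appendix A.3.

**Lemma 5.2.** *Let $\sigma>0$ and let $G$ be standard normal. For every sufficiently large integer $N$, there are functions $w_1,w_2,w_3\in C^2(\mathbb R^2)$, $2\pi$-periodic in both arguments, with $\|w_i-1\|_{C^2}=O(1/N)$, such that*
$$\mathbb E\prod_{i=1}^3w_i(\omega_1+\omega_2+\omega_3+\sigma G,\ \omega_i)=1\qquad\text{for all }\omega\in\mathbb R^3, \tag{14}$$
*and, uniformly in $(z,\omega)$,*
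$$\prod_{i=1}^3w_i(z,\omega_i)=1+N^{-3}\cos(Nz)+O(N^{-8}). \tag{15}$$

*Proof of Theorem 5.1.* (a) Let $G_1,G_2,G_3$ be independent $\mathcal N(-\theta^2/2,\theta^2)$ variables with density $\varphi$, and put $q(z,y)=e^{-z}\prod_i\varphi(y_i-z)$. As a function of $z$, this is proportional to a normal density with variance $\theta^2/3$ and mean $\sum_i\tau(y_i)$, where $\tau(y)=y/3+\theta^2/18$. Apply Lemma 5.2 with $\sigma^2=\theta^2/3$ and $N$ large, and set
$$\tilde q(z,y)=q(z,y)\prod_iw_i(z,\tau(y_i)).$$
By (14), $\int_{\mathbb R}\tilde q\,dz=\int_{\mathbb R}q\,dz$ for all $y$.

Let $(Z,Y)$ have density $c\,\tilde q(z,y)\mathbf 1\{z>0\}$, with $c$ a normalizing constant. The density factorizes over the star. The mixed second derivative of the log-density of $(Z,Y_i)$ is $\theta^{-2}+O(1/N)>0$, so the edge densities are TP$_2$. Let $X$ be the standardized version of $(Z,Y)$.

The integral of $\tilde q$ over $\{z\le0,\ y_i>t\}$ is $o(e^{-t})$. Therefore
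$$\mathbb P(Y_i>t+x_i\text{ for some }i)=c\,e^{-t}\Big\{\mathbb E\max_ie^{G_i-x_i}+o(1)\Big\}.$$
This is the Hüsler–Reiss limit with variogram entries $\operatorname{var}(G_i-G_j)=2\theta^2$, as required.

We have $X_0=h(Z)$ with $h(z)=-\ln\mathbb P(Z>z)$. Adding $6\pi$ to all four arguments multiplies $\tilde q$ by $e^{-6\pi}$. Hence $h(z+6\pi)=h(z)+6\pi$, and for each real $x$ the function
$$t\mapsto e^t\,\mathbb P(X_0>t,\ Y_1>t+x),\qquad t\ge0,$$
is periodic.

Suppose that $(X_0,X_1)$ is in a max-domain of attraction. Since $X_1=Y_1-\ln c+o(1)$ as $Y_1\to\infty$, this periodic function converges, so it is constant. The conditional density of $Y_1$ given $Z=z$ then has the form $k(y-h(z))$. By construction, it also lies between $\varphi(y-z)/2$ and $2\varphi(y-z)$. Two different translates of a normal density have an unbounded ratio, so $h(z)-z$ is constant, and $Z$ is standard exponential. But by (15), the density of $Z$ is $ce^{-z}\{1+N^{-3}\cos(Nz)+O(N^{-8})\}$, a contradiction.

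(b) Let $\phi$ be the standard normal density and let $q(z,y)=\phi(z)\prod_i\phi(y_i-z)$. Define $\tilde q$ as above, with $\tau(y)=y/4$ and $\sigma^2=1/4$. Both are densities of Markov stars with TP$_2$ edges, and (14) shows that their observable laws agree.

If their copulas agreed, an increasing transformation $h$ of the latent coordinate would carry $\tilde q$ to $q$. The conditional density of $Y_1$ given $Z=z$ under $\tilde q$ would then be $\phi(y-h(z))$. The ratio argument gives $h(z)=z$, so $\tilde q=q$. This contradicts (15). ∎

## 6 Conclusion

The degree-three criterion holds non-parametrically for the decay rates of joint exceedance probabilities in positive Markov trees. On this scale, regularity of the observable tail forces regularity of the latent tail, and the latent dependence can be reconstructed stably. For max-stable limits, regularity of the latent tail is an additional assumption, even under total positivity.

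Several questions remain. We have not determined how far (M3) can be weakened, or what survives on graphs with cycles. The numerical computation and the finite-sample behaviour of the estimator in Section 4 also remain to be studied.

## A Appendix

### A.1 Proof of Lemma 2.1

If $f$ is homogeneous, rescaling $x$ in (1) gives $f^*(z,p)=zf^*(1,p)$.

Conversely, suppose that $f^*(z,p)=z\psi(p)$. For $p\in[0,1]$, the function
$$(z,x)\mapsto f(z,x)-(1-\psi(p))z-px$$
is non-negative and submodular. Its zero set $S_p$ is therefore closed under $\vee$. Suppose that $S_p$ contains the rays from the origin with slopes $r_1<r_2\le\infty$. Then it contains the cone between them, because every point of that cone can be written as
$$(z,x)=(z,r_1z)\vee(x/r_2,x).$$

For $p\in(0,1)$, the extreme maximizers in (1) are $z\psi'(p-)$ and $z\psi'(p+)$. Hence $S_p$ contains all rays with slopes in $[\psi'(p-),\psi'(p+)]$. The set $S_0$ contains the horizontal axis and, by continuity, the ray of slope $\psi'(0+)$. Similarly, $S_1$ contains the vertical axis and the ray of slope $\psi'(1-)$. The resulting intervals of slopes cover $[0,\infty]$. So the sets $S_p$ cover $\mathbb R_+^2$, which proves (2) and hence homogeneity. ∎

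### A.2 Proof of Proposition 2.2

We begin with a product bound of the kind studied by Glaz and Johnson (1984):
$$\mathbb P(X>y)\ge\mathbb P(X_r>y_r)\prod_{(v,w)\in E_r}\mathbb P(X_w>y_w\mid X_v>y_v). \tag{16}$$
Let $w\ne r$ be a leaf with neighbour $v$, and let $C=\{X_u>y_u\text{ for all }u\ne v,w\}$. Given $X_v=z$, the events $C$ and $\{X_w>y_w\}$ are independent. Their conditional probabilities are non-decreasing in $z$, as is seen by generating $X$ outwards from $v$ with the monotone kernels of (M2). Chebyshev's association inequality, under the law of $X_v$ given $X_v>y_v$, yields
$$\mathbb P(X>y)\ge\mathbb P(C,\ X_v>y_v)\,\mathbb P(X_w>y_w\mid X_v>y_v).$$
Induction on the number of nodes proves (16).

In particular, $z\vee x\le L_{e,t}(z,x)\le z+x$. Pass to a subsequence along which every $L_{e,t}$ converges at all rational points. By (M3), the limits are submodular. They are also non-decreasing and have the correct margins, so they are Lipschitz and extend to edge functions $f_e$. By monotonicity, $L_{e,t}\to f_e$ everywhere along the subsequence. Define $g$ and $\kappa$ by (3). Applying (16) at $ty$, for $y\ge x$, gives $\limsup L_{V,t}(x)\le\kappa(x)$.

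For the reverse inequality, fix $h>0$ and $M>\kappa(x)$. Outside an event of probability at most $de^{-tM}$, the event $\{X>tx\}$ is covered by finitely many boxes
$$\{ty_v<X_v\le t(y_v+h),\ v\in V\},$$
whose corners $y\ge x$ do not depend on $t$. By (M2), for $z\le t(y_v+h)$,
$$\mathbb P(X_w>ty_w\mid X_v=z)\le\mathbb P\big(X_w>ty_w\mid X_v>t(y_v+h)\big).$$
Integrating from the leaves to the root, we bound the probability of a box by
$$\exp\Big(-t\Big[y_r+\sum_{(v,w)\in E_r}\{f_{vw}(y_v+h,y_w)-y_v-h\}+o(1)\Big]\Big)\le e^{-t\{\kappa(x)-dh+o(1)\}}.$$
Summing over the boxes and letting $h\to0$ gives $\liminf L_{V,t}(x)\ge\kappa(x)$.

By Lemma 2.3, $\kappa$ is non-decreasing and submodular with $\kappa_v(z)=z$, so it is Lipschitz. Monotonicity then makes the convergence locally uniform. ∎

### A.3 Proof of Lemma 5.2

We cancel the error in (14) repeatedly by adding faster and faster oscillations, as in the method of Nash (1954). Sets without three-term arithmetic progressions isolate the desired terms of a triple product, a device familiar from Coppersmith and Winograd (1990).

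For a trigonometric polynomial, let $|\cdot|_1$ be the sum of the absolute values of its Fourier coefficients. Let $R(\omega)$ be the left-hand side of (14) minus one. The expectation in (14) maps
$$e^{\mathrm i(kz+j\cdot\omega)}\quad\text{to}\quad e^{-\sigma^2k^2/2}\,e^{\mathrm i\{k(\omega_1+\omega_2+\omega_3)+j\cdot\omega\}}. \tag{17}$$

Say that $(w_1,w_2,w_3)$ is *at stage $D$* if the $w_i$ are real trigonometric polynomials of degree at most $D$ in each variable, with $|w_i|_1\le2$ and $|R|_1\le D^{-120}$. For large $N$, the functions $w_1=1+N^{-3}\cos(Nz)$ and $w_2=w_3=1$ are at stage $N$. We show how to pass from stage $D\ge N$ to stage $D^{14}$.

By (17), $R$ has degree at most $4D$ in each variable. Allowing zero coefficients, we can therefore write
$$R(\omega)=\sum_{n=1}^Mc_n\cos(j_n\cdot\omega+\alpha_n),\qquad M=D^4,\quad0\le c_n\le D^{-120},\quad|j_{n,i}|\le4D .$$
Put $s_n=n+2Mn^2$ and $S=3M^3$, so that $s_n\le S$. If $s_l+s_m=2s_n$, reduction modulo $2M$ gives $l+m=2n$. Then $l^2+m^2=2n^2$, and so $l=m=n$. Define
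$$k_{n,1}=4D(10S+s_n),\qquad k_{n,2}=4D(30S+s_n),\qquad k_{n,3}=-4D(40S+2s_n),$$
and replace $w_i$ by $w_i+u_i$, where
$$u_i(z,\omega_i)=-\sum_{n=1}^M(4c_n)^{1/3}\cos(k_{n,i}z+j_{n,i}\omega_i+\alpha_n/3).$$
The new degree is at most $504D^{13}\le D^{14}$. Moreover $|u_i|_1\le2D^{-36}$, so all derivatives of $u_i$ up to order two are bounded by $2D^{-8}$.

Expand $\prod_i(w_i+u_i)-\prod_iw_i$ into exponentials. Each term has $z$-frequency
$$k_0+\sum_i\epsilon_ik_{n_i,i},\qquad|k_0|\le2D,\quad\epsilon\in\{-1,0,1\}^3\setminus\{0\},$$
where $\epsilon_i=0$ means that the $i$th factor comes from $w_i$. The sum over $i$ equals $4D$ times the integer
$$10S(\epsilon_1+3\epsilon_2-4\epsilon_3)+(\epsilon_1s_{n_1}+\epsilon_2s_{n_2}-2\epsilon_3s_{n_3}).$$
The last bracket is at most $4S$ in absolute value. So this integer vanishes exactly when $\epsilon=\pm(1,1,1)$ and $n_1=n_2=n_3$.

The terms for which it vanishes add up to $-\sum_nc_n\cos(j_n\cdot\omega+\alpha_n)$, and they cancel the old error. Every other term has $z$-frequency at least $2D$ in absolute value, and the absolute values of their coefficients sum to at most $27$. By (17), the new error satisfies
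$$|R|_1\le27e^{-2\sigma^2D^2}\le(D^{14})^{-120}$$
for all $D\ge N$, provided $N$ is large enough.

Iterate with $D=N,N^{14},N^{196},\dots$. The corrections have total $|\cdot|_1$-norm $O(N^{-36})$, so the bound $|w_i|_1\le2$ is preserved. Their total $C^2$-norm is $O(N^{-8})$. The iterates therefore converge in $C^2$, and their limits satisfy (15) and $\|w_i-1\|_{C^2}=O(1/N)$. The errors tend to zero uniformly, which gives (14). ∎
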